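# SHARP BOUNDS ON THE NUMBER OF MODES OF THE MULTIRESOLUTION APPROXIMATION OF A MULTIVARIATE UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The multivariate multiresolution (MMR) approximation of a density on $\mathbb R^q$ smooths the probabilities of cells of width $h=2^{-j}$ with tensor-product cubic B-splines. For $q=1$ it preserves unimodality. We determine what remains of this property for $q\ge2$. If the density has convex upper level sets, the approximation has $O(N^{q-1})$ strict local maxima in any block of $N^q$ cells, and one log-concave density attains this order at every sufficiently fine level. We next consider log-concave densities whose logarithm, around a fixed ball, has Hölder smoothness $\beta\in[1,4]$ and is uniformly concave of order $p\ge2$. The number of modes in the ball is bounded if $p\le\beta$, and its worst-case order is $h^{-(q-1)(p-\beta)/(p-1)}$ if $p>\beta$. For normal densities, with cells small relative to the conditional standard deviations, we find the sharp threshold below which there is a single mode wherever the mean lies. In the centred equicorrelated case we also obtain the limiting number of modes, except at the points where it jumps.

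Keywords: Multiresolution Analysis, Density Estimation, Cubic Box Spline, Unimodality, Log-concavity, Number of Modes.

## 1. INTRODUCTION

The modes of an estimated density are usually read as features of the population. García-Fernández and Palacios-González (2022) estimate a multivariate density by counting the observations in dyadic cells and attaching a Cubic Box Spline to each cell. At a fixed level of resolution $j$, their estimator converges to a density $f_j$, the MMR approximation of the true density $f$. In their application to household finances, the fitted density of wealth and spending shows a sequence of modes, which they interpret as a sign of positive correlation. This suggests a question about the method itself. Can dependence alone give $f_j$ a sequence of modes when $f$ is unimodal, and how many can it give?

In one dimension there are no extra modes. The cell probabilities of a unimodal density form a unimodal sequence (Ibragimov, 1956), and B-spline series diminish variation (Schoenberg, 1967). In any dimension, convolution with a log-concave kernel preserves log-concavity (Prékopa, 1973). The MMR approximation, however, is not a convolution. Tensor-product schemes need not preserve convexity (Cavaretta and Sharma, 1992), and it is well known in geometric design that they produce ripples along ridges oblique to the grid (Sabin and Barthe, 2003; Sabin et al., 2005). These ripples are the mechanism behind our examples. That literature studies their amplitude and does not, to our knowledge, bound the number of maxima.

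In statistics, the effect of binning has been analysed mainly through squared error (Hall and Wand, 1996). The known mode counts for kernel estimators concern sampling noise (Mammen, 1995; Konakov and Mammen, 1997; Geshkovski et al., 2024). Those for Gaussian mixtures are expressed in terms of the number of components (Améndola et al., 2020; Nguyen, 2026). The analogous argument for MMR densities gives a bounded number of modes per cell, and so $O(N^q)$ modes in $N^q$ cells, without using unimodality.

This paper makes three contributions: (i) the sharp bound $O(N^{q-1})$, valid for every density with convex upper level sets and every level of resolution; (ii) the sharp exponent for log-concave densities in terms of smoothness and curvature, together with its saturation at four derivatives; and (iii) an asymptotically exact unimodality criterion for normal densities, and a limiting count in the centred equicorrelated case. For a standard bivariate normal with correlation $\rho\to1$, the critical cell width is asymptotic to $4(1-\rho)$. This is far below the width $\sqrt{1-\rho}$ of the ridge.

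Section 2 fixes the notation. Section 3 gives the general bound, section 4 treats smooth densities and section 5 normal densities. Section 6 illustrates the results and relates them to the estimator, and section 7 concludes. The longer proofs are in the appendices.

## 2. THE MMR APPROXIMATION AND ITS MODES

Let $\theta$ be the Cubic Box Spline, that is, the density of the sum of four independent uniform variables on $[-\frac12,\frac12]$. Let $\Theta(x)=\prod_{i=1}^q\theta(x_i)$. For $j\in\mathbb Z$ put $h=2^{-j}$, and for $k\in\mathbb Z^q$ let $D^j_k=hk+h(-\frac12,\frac12]^q$. The MMR approximation of $f$ is

$$f_j(x)=h^{-q}\sum_{k\in\mathbb Z^q}c_k\,\Theta(x/h-k),\qquad c_k=\int_{D^j_k}f. \qquad (1)$$

The frequency count estimator $\hat f_{n,j}$ replaces $c_k$ by the proportion of an independent sample of size $n$ that falls in $D_k^j$.

Throughout, $q\ge2$ is fixed, $|x|$ is the Euclidean norm, $e_1,\dots,e_q$ is the canonical basis and

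$$s(x)=x_1+\dots+x_q .$$

### 2.1 DEFINITION

A function $f$ is *unimodal* if all the sets $\{f\ge t\}$ are convex. This includes every log-concave density. A *mode* of $f_j$ is a strict local maximum. It is *nondegenerate* if the Hessian there is negative definite.

## 3. NUMBER OF MODES FOR A UNIMODAL DENSITY

The approximation inherits from $f$ local monotonicity in any one coordinate (Lemma A.1). We therefore count the places where $f$ is monotone in no coordinate.

### 3.1 DEFINITION

Let $Q=[-4,4]^q$. A point $z\in\mathbb Z^q$ is *singular* for $f$ if there is no $e\in\{\pm e_1,\dots,\pm e_q\}$ such that $f$ is nondecreasing in the direction $e$ on $z+Q$.

### 3.2 LEMMA

If $f$ is unimodal, any cube of side $N\ge1$ contains at most $C_qN^{q-1}$ singular points, where $C_q$ depends only on $q$.

Proof. See B.1 in appendix B.

No continuity is assumed. Local monotonicity along cones is the classical route to the almost everywhere differentiability of quasiconvex functions (see Crouzeix, 1982). Lemma 3.2 is a quantitative statement of that kind at a fixed scale.

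### 3.3 THEOREM

For every unimodal density $f$ and every $j\in\mathbb Z$, the approximation $f_j$ has at most

$$C_q\,(1+\ell/h)^{q-1} \qquad (2)$$

modes in any cube of side $\ell$, where $C_q$ depends only on $q$.

Proof. By a change of scale we may take $h=1$. By Lemma A.1, a closed cell $z+[-\frac12,\frac12]^q$ can contain a mode only if $z$ is singular. By Lemma A.3, it then contains at most $(6q)^q$ modes. Lemma 3.2 gives (2).

### 3.4 THEOREM

There are $\eta>0$ and $j_0$, depending only on $q$, such that the log-concave density

$$f(x)\propto\exp\{-|s(x)|-\eta|x|\} \qquad (3)$$

has the following property. For all $j\ge j_0$ and all $k\in\mathbb Z^q$ with $s(k)=0$, the approximation $f_j$ has a nondegenerate mode within distance $h/10$ of $hk$.

Proof. See C.2 in appendix C.

Thus every sufficiently fine approximation of (3) has infinitely many modes. At least $c_q(1+\ell/h)^{q-1}$ of them lie in the cube of side $\ell\ge h$ centred at the origin, with $c_q>0$. Hence (2) is sharp up to its constant.

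## 4. EFFECT OF SMOOTHNESS AND CURVATURE

The density (3) has a crease, and it has no curvature along the rays in that crease. We now measure the role of each feature. Let $B$ be the closed unit ball. The space $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. In particular, $\beta=1$ means Lipschitz.

### 4.1 DEFINITION

For $\beta\in[1,4]$, $p\ge2$ and $m,L>0$, let $\mathcal F(\beta,p,m,L)$ be the class of log-concave densities $f=e^{-V}$ such that $\|V\|_{C^\beta(2B)}\le L$ and

$$\tfrac12V(x)+\tfrac12V(y)-V\!\left(\tfrac{x+y}2\right)\ge m|x-y|^p\qquad\forall x,y\in2B. \qquad (4)$$

The case $p=2$ is strong log-concavity on $2B$. Larger values of $p$ allow flatter maxima. Put

$$\kappa(\beta,p)=(q-1)\,\frac{(p-\beta)_+}{p-1}.$$

### 4.2 THEOREM

(a) If $f\in\mathcal F(\beta,p,m,L)$ and $3\sqrt q\,h\le1$, then $f_j$ has at most $C\,2^{j\kappa(\beta,p)}$ modes in $B$, where $C=C(q,\beta,p,m,L)$.

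(b) Let $p>\beta$ and $m\le2^{-p}$, and let $L$ be large enough. There is $c>0$ such that, for each large $j$, some $f\in\mathcal F(\beta,p,m,L)$, depending on $j$, gives at least $c\,2^{j\kappa(\beta,p)}$ modes of $f_j$ in $B$.

(c) Let $p>4$ and $f(x)\propto\exp\{-s(x)^2-|x|^p\}$. For all large $j$, the number of modes of $f_j$ in $B$ lies between two positive constant multiples of $2^{j\kappa(4,p)}$.

Proof. See B.2 in appendix B, and C.3 and C.4 in appendix C.

For even $p$ the logarithm of the density in (c) is a polynomial, so smoothness beyond four derivatives does not lower the exponent. For example, the approximations of the bivariate density proportional to $\exp\{-(x_1+x_2)^2-(x_1^2+x_2^2)^3\}$ have of the order of $2^{2j/5}$ modes in $B$.

## 5. NORMAL DENSITIES

For a normal density $\beta=4$ and $p=2$ are admissible, and the question becomes how fine the resolution must be.

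### 5.1 DEFINITION

Let $f$ be the $N(\mu,\Sigma)$ density. Put $d_i=(\Sigma^{-1})_{ii}$, $\Delta=\operatorname{diag}(d_1,\dots,d_q)$ and

$$\varepsilon=h^2\max_i d_i,\qquad \Gamma=h^2\lambda_{\max}(\Delta\Sigma\Delta). \qquad (5)$$

The number $1/d_i$ is the variance of the $i$-th variable given the others. A small $\varepsilon$ therefore means that the cells are narrow relative to every conditional standard deviation. If $\Sigma$ is a correlation matrix, the $d_i$ are the variance inflation factors.

### 5.2 THEOREM

For every $\eta>0$ there is $\varepsilon_0=\varepsilon_0(q,\eta)>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$.

(a) If $\Gamma\le8-\eta$, then for every $\mu$ the approximation $f_j$ has exactly one critical point, and it is a nondegenerate mode.

(b) If $\Gamma\ge8+\eta$ and $\mu$ is a vertex of the cells, then $f_j$ is not unimodal. It attains its maximum at two points symmetric about $\mu$, and does not attain it at $\mu$.

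Proof. See D.3 in appendix D.

### 5.3 THEOREM

Let $\mu=0$, and let $\Sigma$ have unit variances and common correlation $\rho=\rho_j\in(0,1)$. Suppose that $\Gamma\to\gamma\in(0,\infty)$ as $j\to\infty$, and put

$$M(\gamma)=\frac12+\frac{(\gamma-8)_+^{3/2}}{24\sqrt{3\gamma}}. \qquad (6)$$

If $M(\gamma)$ is not an integer, then for all large $j$ every critical point of $f_j$ is nondegenerate and lies on the diagonal $x_1=\dots=x_q$. The number of modes of $f_j$ in $\mathbb R^q$ is then exactly

$$2\lfloor M(\gamma)\rfloor+1 .$$

Proof. See D.4 in appendix D.

## 6. ILLUSTRATION

For the standard bivariate normal with $\rho>0$,

$$\Gamma=\frac{h^2}{(1+\rho)(1-\rho)^2}.$$

Let $j\to\infty$ with $h/(1-\rho)\to a\in(0,\infty)$, so that $\gamma=a^2/2$. Then $h/\sqrt{1-\rho}\to0$, so the cells are negligible compared with the width of the ridge.

By Theorem 5.2, for large $j$ there is a single mode for every mean if $a<4$, and unimodality fails for some mean if $a>4$. For mean zero, $M(32)=1$, so the first additional modes appear at $a=8$. Table 6.1 is computed from (6).

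Table 6.1. Limiting number of modes for a centred bivariate normal

| $a=\lim h/(1-\rho)$ | 6 | 10 | 16 | 32 | 64 |
|---|---|---|---|---|---|
| Number of modes | 1 | 3 | 7 | 25 | 99 |

The estimator inherits these modes.

### 6.1 COROLLARY

Fix $f$ and $j$. With probability one, every nondegenerate mode of $f_j$ is a limit of modes of $\hat f_{n,j}$ as $n\to\infty$. Suppose also that all the critical points of $f_j$ in a closed ball are interior and nondegenerate. Then, with probability one, $\hat f_{n,j}$ and $f_j$ have the same number of modes in that ball for all large $n$.

Proof. Only finitely many coefficients matter on a ball, so the strong law gives $\hat f_{n,j}\to f_j$ in $C^2$ there. Nondegenerate critical points are stable under such convergence, and no others can appear where the gradient is bounded away from zero.

## 7. CONCLUSIONS

The MMR approximation of a unimodal density can have as many modes as there are cells along a hyperplane, and never more, up to a constant. For log-concave densities, smoothness and curvature reduce this number at the rate given in Theorem 4.2. For normal densities with small cells, the relevant quantity is $\Gamma$. It involves the squares of the variance inflation factors, so cells that resolve every conditional distribution may still be too wide to give a single mode.

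Correlation alone can therefore produce a sequence of modes. We make no claim that it does so in any particular data set. Our results count modes without regard to their prominence, and they concern deterministic levels of resolution. The constants $C_q$ and $\varepsilon_0$ have not been optimised, and the borderline cases $\Gamma\to8$ for an arbitrary mean and $M(\gamma)\in\mathbb Z$ are left open.

## APPENDIX

## A. THE APPROXIMATION AT UNIT SCALE

For a locally integrable function $g$, put

$$\bar g(y)=\int_{[-1/2,1/2]^q}g(y+u)\,du,\qquad Tg(x)=\sum_k\bar g(k)\,\Theta(x-k).$$

For $x_0\in h\mathbb Z^q$, expression (1) becomes

$$f_j(x_0+hu)=T[f(x_0+h\,\cdot)](u). \qquad (A.1)$$

We have $T1=1$. The function $Tg$ is twice continuously differentiable, and it is a polynomial of degree at most $3q$ on each unit cube with integer vertices. Its value and its first two derivatives at $x$ are bounded by $C\sup|g|$, where the supremum is over $x+[-\frac52,\frac52]^q$. We call this property *locality*. Unless stated otherwise, constants depend only on $q$.

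### A.1 LEMMA

If $g$ is nondecreasing (strictly increasing) in a direction $e=\pm e_i$ on $x+[-\frac52,\frac52]^q$, then $\partial_eTg(x)\ge0$ (respectively $>0$).

Proof. Let $\theta_2$ be the centred quadratic B-spline, so that $\theta'(t)=\theta_2(t+\frac12)-\theta_2(t-\frac12)$. Then

$$\partial_iTg(x)=\sum_k[\bar g(k+e_i)-\bar g(k)]\,\theta_2(x_i-k_i-\tfrac12)\prod_{l\ne i}\theta(x_l-k_l).$$

The weights are nonnegative and add up to one. The terms with positive weight involve only cells inside the stated cube.

### A.2 LEMMA

Let $b$ be the function of period one with $b(t)=t^2(1-t)^2$ on $[0,1]$. The averaging functional

$$A_t\varphi=\sum_{k\in\mathbb Z}\varphi(k-t)\,\theta(t-k)$$

takes the following values on the monomials of degrees $0,1,2,3,4$:

$$1,\quad0,\quad\tfrac13,\quad0,\quad\tfrac13-b(t). \qquad (A.2)$$

Proof. For $t\in[0,1]$, six times the weights at $k=-1,0,1,2$ are $(1-t)^3$, $4-6t^2+3t^3$, $1+3t+3t^2-3t^3$ and $t^3$. The weighted means of $k,k^2,k^3,k^4$ are therefore $t$, $t^2+\frac13$, $t^3+t$ and $2t^3+t^2+\frac13$. Centring at $t$ gives (A.2).

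The function $b$ is even and twice continuously differentiable. On $[0,1]$ we have $b''(t)=2-12t+12t^2$, so $b''\ge-1$, with equality at the half-integers.

We use three consequences of (A.2). Note that $Tg(x)=E\,g(x+Z+U)$, where $U$ is uniform on $[-\frac12,\frac12]^q$, the variable $Z_i$ has the law defined by $A_{x_i}$, and $U,Z_1,\dots,Z_q$ are independent.

First, the four constants in (A.2) are also the first moments of $\theta$. So, with $K=\bar\Theta$,

$$T\pi=\pi*K\quad\text{for every polynomial }\pi\text{ of degree at most }3. \qquad (A.3)$$

Second, expanding the powers gives

$$T[s^2]=s^2+\text{const},\qquad T[s^4](x)=s(x)^4+\tfrac{5q}2s(x)^2-\sum_ib(x_i)+\text{const}. \qquad (A.4)$$

Third, for $a=1,2$ the functional $\partial_t^aA_t$ vanishes on cubic polynomials, and it is bounded in the norm of $\varphi,\varphi',\varphi''$ on $[-2,2]$. Taylor's formula then gives, with suprema over $[-2,2]$,

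$$|\partial_t^aA_t\varphi|\le C\sup|\varphi^{(4)}|,\qquad \left|\partial_t^2A_t\varphi+\tfrac1{24}b''(t)\varphi^{(4)}(0)\right|\le C\sup|\varphi^{(5)}|. \qquad (A.5)$$

### A.3 LEMMA

For $z\in\mathbb Z^q$, the function $Tg$ has at most $(6q)^q$ modes in $z+[-\frac12,\frac12]^q$.

Proof. We use the tilting argument that is standard in mode counting. Suppose there are $n$ modes. For every small vector $a$, the function $Tg(x)-a\cdot x$ has $n$ distinct local maxima in the interior of $z+[-1,1]^q$. This cube consists of $2^q$ unit cubes, and $Tg$ is a polynomial on each.

The Lipschitz map $\nabla Tg$ sends the faces of these cubes to a null set. By this fact and Sard's theorem, we can choose $a$ so that all solutions of $\nabla Tg=a$ avoid the faces and are nondegenerate. By Bézout's theorem, each unit cube contains at most $(3q-1)^q$ such solutions.

### A.4 LEMMA

Given $\lambda>0$ and $0<r_0\le\frac1{10}$, there is $\eta_0=\eta_0(q,\lambda,r_0)>0$ with the following property. Let $G$ be twice continuously differentiable, with $\nabla G(0)=0$ and $\nabla^2G\succeq\lambda I$ on $\{|u|\le r_0\}$. If $|R|\le\eta_0$ on $[-3,3]^q$, then $G+TR$ has a nondegenerate local minimum in $\{|u|<r_0\}$.

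Proof. By locality, $TR$ and its Hessian are $O(\eta_0)$ on the ball. For small $\eta_0$, the Hessian of $G+TR$ is at least $\frac\lambda2I$. Its boundary values exceed its central value by at least $\lambda r_0^2/4$. The minimum over the ball is therefore interior and nondegenerate.

## B. UPPER BOUNDS

### B.1 PROOF OF LEMMA 3.2

*Step 1. Reduction to a strictly convex function.* For each singular $z$ in the given cube and each $e\in\{\pm e_i\}$, choose two points $y$ and $y+te$ of $z+Q$ with $t>0$ and $f(y)>f(y+te)$. Let $F$ be the finite set of all the chosen points. Let $t_1>\dots>t_n$ be the values of $f$ on $F$, and let $K_l$ be the convex hull of $\{x\in F:f(x)\ge t_l\}$. By unimodality, the compact set $K_l$ contains no point with $f<t_l$. For $A>1$ define

$$V(x)=|x|^2+\sum_{l=1}^nA^l\operatorname{dist}(x,K_l)^2 .$$

This function is differentiable and strictly convex.

Let $x,y\in F$ with $f(x)=t_a>f(y)$. As $A\to\infty$ we have $V(x)=O(A^{a-1})$, whereas $V(y)\ge A^a\operatorname{dist}(y,K_a)^2$ and this distance is positive. So for large $A$, the inequality $f(x)>f(y)$ implies $V(x)<V(y)$ on $F$. Consequently, if $z$ is singular, $V$ is monotone in no coordinate on $z+Q$. It remains to show that this happens for at most $CN^{q-1}$ lattice points of the cube.

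*Step 2. Most lattice points are good.* Let $J=8q$. Call $w\in\mathbb Z^q$ *good* if

$$\min\{V(w+v),V(w-v)\}<V(w)\qquad\forall v\in\mathbb Z^q\text{ with }0<|v|_\infty\le2J+8. \qquad (B.1)$$

Fix $v$. Along a progression $w+\mathbb Zv$ the values of $V$ form a strictly convex sequence. The inequality in (B.1) fails only at its minimisers, of which there are at most two.

Enlarge the given cube by $J$ on each side. The enlarged cube meets at most $CN^{q-1}$ of these progressions, because the first point of each one in the cube lies within $|v|$ of the boundary. There are boundedly many vectors $v$. Hence, for all but $CN^{q-1}$ lattice points $z$ of the original cube, the point $z$ and the $2q$ points $z\pm Je_i$ are good.

*Step 3. Monotonicity around such a point $z$.* Since $z$ is good, $\nabla V(z)\ne0$. Choose $e\in\{\pm e_i\}$ with $e\cdot\nabla V(z)=|\nabla V(z)|_\infty$. For $u\in2Q=[-8,8]^q$ we have $(Je+u)\cdot\nabla V(z)\ge0$, and convexity gives

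$$V(z+Je+u)\ge V(z). \qquad (B.2)$$

Put $w=z-Je$. Taking $u=0$ in (B.2) and using that $z$ is good, we obtain $V(w)<V(z)$.

Let $u$ be a vertex of $2Q$ and let $v=2Je+u$. By (B.2), $V(w+v)>V(w)$. Since $w$ is good, it follows that $V(w-v)<V(w)$. The points $w-v$ are the vertices of the cube $z-3Je+2Q$. By convexity,

$$V<V(w)\quad\text{on }z-3Je+2Q. \qquad (B.3)$$

Finally, let $y=z+u$ with $u\in Q$. We can write

$$w=\tfrac23y+\tfrac13(z-3Je-2u).$$

Convexity and (B.3) give $V(y)>V(w)$, and (B.3) also gives $V(w)>V(y-3Je)$. Thus $V(y)>V(y-3Je)$, and convexity along this line yields $e\cdot\nabla V(y)>0$. This holds on all of $z+Q$, so $z$ is not singular.

### B.2 PROOF OF THEOREM 4.2(a)

Here constants may depend on $q,\beta,p,m,L$. Let $K_h=h^{-q}K(\cdot/h)$ and $g=f*K_h$. The kernel $K_h$ is smooth enough for $g$ to be differentiable. It is log-concave and supported in $h[-\frac52,\frac52]^q$. Hence $W=-\log g$ is convex, and $g\ge e^{-L}$ on $B$.

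For $x\in B$, the density $f$ is within $Ch^\beta$ of a polynomial of degree at most three on $x+h[-3,3]^q$. By (A.3) and locality,

$$|\nabla f_j(x)-\nabla g(x)|\le Ch^{\beta-1}.$$

So $|\nabla W|\le Ch^{\beta-1}$ at every critical point of $f_j$ in $B$.

Let $x,y$ be two such points, with midpoint $z$ and distance $d\ge10\sqrt q\,h$. For $u,u'$ in the support of $K_h$, the points $x-u$ and $y-u'$ lie in $2B$ and are at least $d/2$ apart. By (4) and the log-concavity of $K_h$,

$$f\!\left(z-\tfrac{u+u'}2\right)K_h\!\left(\tfrac{u+u'}2\right)\ge e^{m(d/2)^p}\,[f(x-u)K_h(u)]^{1/2}\,[f(y-u')K_h(u')]^{1/2}.$$

The inequality is trivial for other $u,u'$.

The Prékopa–Leindler inequality (Prékopa, 1973) states that if nonnegative integrable functions satisfy $\psi(\frac{u+u'}2)\ge\sqrt{\psi_1(u)\psi_2(u')}$ for all $u,u'$, then $\int\psi\ge(\int\psi_1\int\psi_2)^{1/2}$. Applying it, and then the convexity of $W$, we get

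$$m(d/2)^p\le\tfrac12W(x)+\tfrac12W(y)-W(z)\le\tfrac d4\,(|\nabla W(x)|+|\nabla W(y)|)\le Cd\,h^{\beta-1}.$$

All the critical points in $B$ therefore lie in a cube of side $C(h+h^{(\beta-1)/(p-1)})$. Theorem 3.3 completes the proof.

## C. LOWER BOUNDS

### C.1 LEMMA

The function $G=T[\,|s|\,]$ has zero gradient and positive definite Hessian at the origin.

Proof. The gradient vanishes because $G$ is even. By symmetry, the Hessian has a common diagonal entry $\alpha$ and a common off-diagonal entry $\alpha'$. Its eigenvalues are $\alpha-\alpha'$ and $(\alpha-\alpha')+q\alpha'$.

We use the identities

$$|s|=\frac2\pi\int_0^\infty\frac{1-\cos ts}{t^2}\,dt,\qquad T[e^{its}](x)=\sigma(t)^q\prod_l\chi(x_l,t),$$

where $\sigma(t)=\sin(t/2)/(t/2)$ and $\chi(x,t)=\sum_ke^{itk}\theta(x-k)$. At $x=0$,

$$\chi=\chi_0(t):=\frac{2+\cos t}3,\qquad\partial_x\chi=i\sin t,\qquad\partial_x^2\chi=-2(1-\cos t).$$

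Since $2(1-\cos t)\chi_0-\sin^2t=(1-\cos t)^2/3$, we obtain

$$\alpha'=\frac2\pi\int_0^\infty\sin^2t\;\chi_0^{q-2}\sigma^q\,\frac{dt}{t^2},\qquad \alpha-\alpha'=\frac2{3\pi}\int_0^\infty(1-\cos t)^2\chi_0^{q-2}\sigma^q\,\frac{dt}{t^2}.$$

Each integral has the form $\int_0^\infty w(t)\sin^q(t/2)\,t^{-q-2}dt$, where $w$ is nonnegative, nonzero and of period $2\pi$. For even $q$ it is clearly positive. For odd $q$, the contributions of the successive periods alternate in sign and decrease strictly in absolute value, and the first is positive. Both integrals are therefore positive.

By continuity, $G$ satisfies the hypotheses of Lemma A.4 for some $\lambda$ and $r_0$ that depend only on $q$.

In the rest of this appendix, $x_0=hk$ with $k\in\mathbb Z^q$ and $s(k)=0$, the variable $u$ ranges over $[-3,3]^q$, and

$$\Phi(u)=1-\frac{f(x_0+hu)}{f(x_0)}.$$

By (A.1), a nondegenerate local minimum of $T\Phi$ in $\{|u|<\frac1{10}\}$ gives a nondegenerate mode of $f_j$ within $h/10$ of $x_0$. Different points $x_0$ give different modes.

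### C.2 PROOF OF THEOREM 3.4

For the density (3) with $\eta\le1$,

$$h^{-1}\Phi(u)=|s(u)|+O(\eta)+O(h)$$

uniformly in $k$ and $u$. For small $\eta$ and $h$, Lemmas C.1 and A.4 apply.

### C.3 PROOF OF THEOREM 4.2(b)

Let $\Psi(t)=\sqrt{t^2+\eta^2}$, with $\eta>0$ small and fixed, and take

$$f(x)\propto\exp\{-h^\beta\Psi(s(x)/h)-|x|^p\}.$$

The function $\Psi$ is convex, and each of its derivatives of positive order is bounded. So the first term in the exponent has a $C^\beta(2B)$ norm that is bounded uniformly in $h\le1$. The function $|x|^p$ belongs to $C^\beta(2B)$ because $p>\beta$, and it satisfies (4) with $m=2^{-p}$ by Clarkson's inequality. The normalising constant stays bounded away from zero and infinity. Hence $f\in\mathcal F(\beta,p,m,L)$ for an $L$ that does not depend on $j$.

Let $|x_0|\le\delta h^{(\beta-1)/(p-1)}$, with $\delta<\frac12$. Then, with $C=C(q,p)$,

$$\bigl|\,|x_0+hu|^p-|x_0|^p\bigr|\le C(|x_0|^{p-1}h+h^p)\le C\delta^{p-1}h^\beta+o(h^\beta). \qquad (C.1)$$

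Since $|\Psi(t)-|t||\le\eta$, it follows that

$$h^{-\beta}\Phi(u)=|s(u)|+O(\eta+\delta^{p-1})+o(1).$$

For small $\eta$ and $\delta$, Lemmas C.1 and A.4 give a mode near each such $x_0$ once $j$ is large. The number of these points is at least $c\,h^{-(q-1)(p-\beta)/(p-1)}$.

### C.4 PROOF OF THEOREM 4.2(c)

The upper bound is part (a) with $\beta=4$. For the lower bound, let $|x_0|\le\delta h^{3/(p-1)}$. By (C.1) with $\beta=4$,

$$h^{-4}\Phi(u)=h^{-2}s(u)^2-\tfrac12s(u)^4+O(\delta^{p-1})+o(1).$$

By (A.4), the operator $T$ maps the first two terms to

$$G_h(u)=\left(h^{-2}-\tfrac{5q}4\right)s(u)^2-\tfrac12s(u)^4+\tfrac12\sum_ib(u_i)+\text{const}.$$

On $\{|u|\le\frac1{10}\}$, the part that depends on $s(u)$ is convex for small $h$, and $b''(u_i)\ge\frac45$. Thus $\nabla^2G_h\succeq\frac25I$ there, and $\nabla G_h(0)=0$. For small $\delta$ and large $j$, Lemma A.4 gives a mode near each of at least $c\,h^{-(q-1)(p-4)/(p-1)}$ points $x_0$.

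## D. NORMAL DENSITIES

We measure lengths in units of $h$ and drop the normalising constant. Thus

$$f(x)=\exp\{-\tfrac12\|x-\mu\|^2\},\qquad\|v\|^2=v^\top Pv,\qquad P=h^2\Sigma^{-1}.$$

With $D=\operatorname{diag}(P_{ii})$, the quantities in (5) are

$$\varepsilon=\max_iP_{ii},\qquad\Gamma=\max_{v\ne0}\frac{|Dv|^2}{\|v\|^2}.$$

We assume $\varepsilon\le1$ and write $r=\|x-\mu\|$. Every point $y$ of the cube $Q_x=x+[-3,3]^q$ satisfies $\|y-x\|\le3q\sqrt\varepsilon$. Define

$$H(y,\tau)=\sum_k\bar f(y+k-\tau)\,\Theta(\tau-k)=(A_{\tau_1}\otimes\dots\otimes A_{\tau_q})[\bar f(y+\cdot)].$$

Then $Tf(x)=H(x,x)$. Derivatives of $H$ in $y$ at $(x,x)$ are averages over $Q_x$ of the corresponding derivatives of $f$. Derivatives in $\tau$ are controlled by (A.5).

### D.1 LEMMA

For all $x$ and $v$,

$$\partial_v^2Tf(x)=-\|v\|^2-\frac18\sum_ib''(x_i)P_{ii}^2v_i^2+O\!\left((r+\sqrt\varepsilon)(\|v\|^2+|Dv|^2)\right). \qquad (D.1)$$

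Proof. The derivatives of the standard normal density are bounded. After a linear change of variables, this gives

$$|\partial_{v_1}\cdots\partial_{v_n}f|\le C_n\prod_l\|v_l\|\quad\text{everywhere}.$$

Comparing with the values at $\mu$, we have on $Q_x$

$$\partial_v^2f=-\|v\|^2\,[1+O(r+\sqrt\varepsilon)],\qquad\partial_i^4f=3P_{ii}^2\,[1+O(r+\sqrt\varepsilon)].$$

By the chain rule, $\partial_v^2Tf(x)$ is the sum of four kinds of terms.

1. The second derivative of $H$ in $y$ equals $-\|v\|^2[1+O(r+\sqrt\varepsilon)]$.

2. The mixed derivatives in $y$ and $\tau$ are bounded by applying (A.5) to $\partial_vf$. They contribute $O(\sum_i|v_i|P_{ii}^2\|v\|)=O(\varepsilon|Dv|\,\|v\|)$.

3. The derivatives in $\tau_i$ and $\tau_l$, with $i\ne l$, are bounded by applying (A.5) in both variables. They contribute $O(\sum_{i\ne l}|v_iv_l|P_{ii}^2P_{ll}^2)=O(\varepsilon^2|Dv|^2)$.

4. The second estimate in (A.5) gives $\partial_{\tau_i}^2H=-\frac18b''(x_i)P_{ii}^2+O((r+\sqrt\varepsilon)P_{ii}^2)$, and this is multiplied by $v_i^2$.

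Adding them gives (D.1).

### D.2 LEMMA

If $\varepsilon$ is small enough in terms of $q$, every critical point of $Tf$ satisfies $r\le C(\sqrt\varepsilon+\varepsilon\sqrt\Gamma)$.

Proof. Let $x$ be a critical point and put $w(y)=P(y-\mu)$, so that $\partial_if=-w_if$. By Lemma A.1, each $w_i$ vanishes somewhere in $Q_x$. Since $|P_{il}|\le\sqrt{\varepsilon P_{ii}}$, it follows that

$$|w_i|\le6q\sqrt{\varepsilon P_{ii}}\le6q\varepsilon\quad\text{on }Q_x.$$

For small $\varepsilon$, therefore, $\frac12\le f(y)/f(x)\le2$ on $Q_x$. On the same cube,

$$|\partial_i^4f|=|3P_{ii}^2-6P_{ii}w_i^2+w_i^4|\,f\le CP_{ii}^2f(x).$$

We may suppose that $r\ge6q\sqrt\varepsilon$. Put $v=x-\mu$. For $y\in Q_x$ we have $v\cdot w(y)\ge r^2-3q\sqrt\varepsilon\,r\ge r^2/2$, and so $\partial_vf(y)\le-r^2f(x)/4$. The chain rule for $H(x,x)$ and (A.5) now give

$$0=\frac{\partial_vTf(x)}{f(x)}\le-\frac{r^2}4+C\sum_i|v_i|P_{ii}^2\le-\frac{r^2}4+C\varepsilon\sqrt\Gamma\,r .$$

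Hence $r\le C\varepsilon\sqrt\Gamma$.

### D.3 PROOF OF THEOREM 5.2

The function $Tf$ is positive and tends to zero at infinity, so it attains its maximum.

(a) By Lemma D.2, all critical points lie in an ellipsoid $\mathcal E=\{r\le C\sqrt\varepsilon\}$. On $\mathcal E$, we use (D.1), $b''\ge-1$ and $|Dv|^2\le(8-\eta)\|v\|^2$ to obtain

$$\partial_v^2Tf\le-\left(\frac\eta8-C\sqrt\varepsilon\right)\|v\|^2 .$$

For small $\varepsilon$ the Hessian is negative definite on the convex set $\mathcal E$. The critical point is therefore unique and nondegenerate.

(b) All the coordinates of $\mu$ are half-integers, so $Tf$ is symmetric about $\mu$ and $b''(\mu_i)=-1$. Choose $v\ne0$ with $|Dv|^2=\Gamma\|v\|^2$. By (D.1) with $r=0$,

$$\partial_v^2Tf(\mu)\ge\left(\frac18-\frac1{8+\eta}-C\sqrt\varepsilon\right)|Dv|^2>0$$

for small $\varepsilon$. The maximum is thus not attained at $\mu$. It is attained at some $x\ne\mu$, and also at $2\mu-x$.

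### D.4 PROOF OF THEOREM 5.3

Here constants may depend on $\gamma$. Let $\mathbf 1=(1,\dots,1)$ and $\lambda=1+(q-1)\rho$. We have $D=\varepsilon I$ and $\Gamma=\varepsilon^2\lambda/h^2$, so $\varepsilon\to0$. By Lemma D.2, all critical points lie in $\mathcal E=\{\|x\|\le C\sqrt\varepsilon\}$.

*Step 1. Reduction to the diagonal.* Any nonzero $v\perp\mathbf 1$ is an eigenvector for the largest eigenvalue of $P$, and this eigenvalue is at least $\varepsilon$. Hence $|Dv|^2\le\varepsilon\|v\|^2$. By (D.1), $\partial_v^2Tf<0$ on $\mathcal E$ for large $j$.

If $x$ is a critical point, so is any point $x'$ obtained by permuting its coordinates, and $x-x'\perp\mathbf 1$. Strict concavity along the segment between them forces $x=x'$. Thus all critical points lie on the diagonal.

On the diagonal, symmetry makes the gradient parallel to $\mathbf 1$ and splits the Hessian along $\mathbf 1$ and $\mathbf 1^\perp$. It therefore suffices to study $g(t)=Tf(t\mathbf 1)$ on $I_j=\{t:t\mathbf 1\in\mathcal E\}$.

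*Step 2. The limiting equation.* We have $\|\mathbf 1\|^2=q\varepsilon^2/\Gamma$ and $|D\mathbf 1|^2=q\varepsilon^2$. In particular, the intervals $I_j$ eventually contain any given compact set. By (D.1), and because $g'(0)=0$, we have uniformly on $I_j$

$$-\frac{\Gamma g''(t)}{q\varepsilon^2}=1+\frac\Gamma8b''(t)+O(\sqrt\varepsilon),\qquad-\frac{\Gamma g'(t)}{q\varepsilon^2}=t+\frac\Gamma8b'(t)+O(\sqrt\varepsilon\,|t|).$$

Since $b'$ is bounded, the zeros of $g'$ stay in a fixed bounded interval. On bounded intervals, the function $-\Gamma g'/(q\varepsilon^2)$ and its derivative converge uniformly to

$$F(t)=t+\frac\gamma8b'(t)$$

and to $F'$, respectively. Suppose that all the zeros of $F$ are simple. Then, for large $j$, all the critical points are nondegenerate, and the modes correspond one to one to the zeros of $F$ at which $F'>0$.

*Step 3. The count.* The function $F$ is odd and satisfies $F(t+k)=F(t)+k$ for $k\in\mathbb Z$. For $0\le u\le\frac12$,

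$$b'(\tfrac12-u)=u-4u^3,\qquad b''(\tfrac12-u)=12u^2-1 .$$

If $\gamma\le8$, then $F$ is increasing and its only zero is the simple zero $t=0$. This agrees with $M(\gamma)=\frac12$.

If $\gamma>8$, put $u_\gamma=\sqrt{(\gamma-8)/(12\gamma)}$. Then $F'>0$ exactly on the intervals $|t-k|<\frac12-u_\gamma$, $k\in\mathbb Z$, and $F'$ vanishes only at their endpoints. Moreover,

$$F(\tfrac12-u_\gamma)=\frac12+\frac{\gamma-8}{12}\,u_\gamma=M(\gamma).$$

On the $k$-th interval, $F$ therefore increases from $k-M(\gamma)$ to $k+M(\gamma)$. Since $M(\gamma)$ is not an integer, all the zeros of $F$ are simple. The $k$-th interval contains a zero exactly when $|k|<M(\gamma)$, and there are $2\lfloor M(\gamma)\rfloor+1$ such integers $k$.
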